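# Rigid Solutions of the Bellman Equation and the Value Function: A General Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a solution $v$ of the Bellman equation *rigid* if no other subsolution lies between $v$ and $\max\{v,0\}$, and no other supersolution lies between $\min\{v,0\}$ and $v$. We consider zero-sum problems with an arbitrary state set and a monotone aggregator. Under a one-period regularity condition on the functions compared, the value function is the least rigid solution for the liminf criterion and the greatest for the limsup criterion. When the two criteria give the same value, rigidity is thus necessary and sufficient for a solution to be the value function. Regularity is automatic in deterministic turn-based problems with a continuous aggregator, including those of Kamihigashi and Le Van (2015). The result also applies to stochastic games with countably supported transitions and unbounded returns, given regularity and a condition that excludes doubling schemes. We prove a version for Borel decision processes under the general convergence condition.

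*Keywords:* Dynamic programming, Bellman equation, value function, recursive utility, stochastic game.

*JEL Classification:* C61, C73

## 1 Introduction

An infinite-horizon problem is usually attacked by solving its Bellman equation. When returns are unbounded or undiscounted, that equation may have many solutions, and one must decide which of them is the value function. This raises two questions:

A. Can the value function be recognized from the Bellman operator alone, without examining infinite paths?

B. Does one criterion work under uncertainty, with recursive utility, and against an opponent?

The customary tool is a transversality condition, such as the sufficient condition of Stokey and Lucas (1989, Theorem 4.3). Kamihigashi and Le Van (2015, Theorem 1) obtain necessary and sufficient conditions for deterministic one-player problems with additive returns and a value function that is never $+\infty$. Their first condition asks that $\beta^Tv(x_T)$ be asymptotically nonnegative on every path whose return exceeds $-\infty$. Their second asks for a path that nearly attains the Bellman equation and on which $\beta^Tv(x_T)$ is asymptotically at most $\epsilon$. Wiszniewska-Matyszkiel and Singh (2021) study related terminal conditions. Such conditions refer to paths and rest on additivity, and the first can fail for the value function once there are two players (Section 5). For general aggregators, Peng, Stachurski and Yang (2026) give sufficient conditions based on global stability, under which the solution is unique.

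Question A has been answered in several special settings. With returns of one sign, the value function is the solution of that sign closest to zero (Blackwell, 1967; Strauch, 1966). For one player with a finite expected sum of gains, results of van der Wal (1981) and Yu (2015) imply that it is the least solution above the value of the problem that counts only losses. This rule also fails with two players. In the same model, Yu (2015, Corollary 4.1) shows that no other solution lies between a nonpositive value function and zero.

For games with finitely many states, Everett (1957) characterizes the value of recursive games by inequalities that depend on its sign. Karelović and Zielonka (2015) use nested nearest fixed points for priority games, and Brihaye et al. (2017) use nested fixed points for deterministic total-payoff games. Maitra and Sudderth (1992, 1993) allow infinitely many states and compute the value for bounded limsup payoffs by transfinite iteration of stopping games.

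We answer both questions with one order condition, rigidity. Under a one-period regularity condition, the liminf and limsup value functions are the least and greatest rigid solutions (Theorem 1). When they agree, a regular solution $v$ is the value function exactly when

$$w=\operatorname{median}\{0,\,v,\,Bw\}$$

has no solution other than $w=v$, where $B$ is the Bellman operator. To our knowledge this criterion is new. It covers:

- deterministic problems with any continuous monotone aggregator and one player, or two players moving in turn, with no finiteness assumption;
- stochastic games with countably supported transitions and unbounded returns of both signs, under regularity and Assumption 1 below.

A separate argument gives the criterion for Borel decision processes with one player and a finite expected sum of gains (Theorem 2). We do not treat measurability of strategies in two-player problems with continuous shocks.

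Two ingredients of the proofs are borrowed. Concatenating stopping games, and switching to a nearly optimal strategy, are techniques from gambling theory used by Maitra and Sudderth (1992). Certifying a payoff by promised continuation values follows Martin (1998) and game-theoretic probability (Ville, 1939; Shafer and Vovk, 2019).

## 2 A General Principle

Let $X$ be a nonempty set and $F$ the set of all functions from $X$ to $[-\infty,\infty]$. We write $\vee$ and $\wedge$ for pointwise maxima and minima.

At state $x$, a maximizer chooses $a\in A_1(x)$ and a minimizer simultaneously chooses $b\in A_2(x)$. These sets are nonempty and otherwise arbitrary. In a one-player problem each $A_2(x)$ is a singleton. If $w\in F$ describes continuation values, the current value is $H(x,a,b,w)\in[-\infty,\infty]$. We assume that $H$ is nondecreasing in $w$. The Bellman equation is $v=Bv$, where

$$(Bw)(x)=\sup_{a\in A_1(x)}\ \inf_{b\in A_2(x)}H(x,a,b,w).\tag{1}$$

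We call $w$ a *subsolution* if $w\le Bw$ and a *supersolution* if $w\ge Bw$.

A *history* is a finite sequence $h=(x_0,\dots,x_T)$ in $X$. Its last state is $x_h$, and its extension by $y$ is $hy$. Strategies $\sigma$ and $\tau$ assign actions $\sigma(h)\in A_1(x_h)$ and $\tau(h)\in A_2(x_h)$ to histories. Since $X$ is arbitrary, states may record past actions. For a function $p$ on histories, $p(h\,\cdot)$ is the function $y\mapsto p(hy)$, and $p_T=p(x_0,\dots,x_T)$.

With a general aggregator there is no series to sum, so we define lifetime utility by promises. Fix $\mathrm L\in\{\liminf,\limsup\}$ and let $\mathrm L^\star$ be the other one. Given $x,\sigma,\tau$, let $p$ be a $[-\infty,\infty]$-valued function on the histories starting at $x$. We call $p$ a *lower plan* if

$$p(h)\le H(x_h,\sigma(h),\tau(h),p(h\,\cdot))\quad\text{for all }h,\tag{2}$$

and an *upper plan* if the reverse inequalities hold. In each case we also require the following along every sequence in $X$ starting at $x$:

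| | $\mathrm L=\liminf$ | $\mathrm L=\limsup$ |
|---|---|---|
| lower plan | $p_T\le0$ for all large $T$ | $p_T\le0$ infinitely often |
| upper plan | $p_T\ge0$ infinitely often | $p_T\ge0$ for all large $T$ |

Let $J_-(x,\sigma,\tau)$ be the supremum of $p(x)$ over lower plans, and $J_+(x,\sigma,\tau)$ the infimum over upper plans. Section 3 shows that both equal the usual lifetime utility in standard models.

**Lemma 2.1.** *We have $J_-\le J_+$.*

*Proof.* Let $p$ be a lower plan and $p'$ an upper plan. If $p(h)>p'(h)$, monotonicity of $H$ gives a $y$ with $p(hy)>p'(hy)$. Hence $p(x)>p'(x)$ would yield a sequence with $p_T>p'_T$ for all $T$. But along any sequence, $p_T\le0\le p'_T$ for some $T$. □

The lower and upper value functions are

$$v_-(x)=\sup_\sigma\inf_\tau J_-(x,\sigma,\tau),\qquad v_+(x)=\inf_\tau\sup_\sigma J_+(x,\sigma,\tau).$$

By Lemma 2.1, $v_-\le v_+$. If they are equal, we call this function the *value function* $v^*$.

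For $v\in F$, let $I(v)=\{w\in F: v\wedge0\le w\le v\vee0\}$. Say that $w'$ is *strictly below* $w$ if, at each $y$, either $w'(y)<w(y)$ or $w'(y)=-\infty$. Define *strictly above* symmetrically. Let $V$ be the set of $v\in F$ such that, for all $w\in I(v)$, $x\in X$ and $c\in\mathbb R$:

(V1) If $c<(Bw)(x)$, there are an action $a$ and a function $w'$ strictly below $w$ with $H(x,a,b,w')\ge c$ for all $b$.

(V2) If $c>(Bw)(x)$, there are an action $b$ and a function $w'$ strictly above $w$ with $H(x,a,b,w')\le c$ for all $a$.

This is the regularity condition. It says that each one-period game has a value, and that the players' guarantees survive a small change in continuation values.

**Definition.** A solution $v$ of the Bellman equation is *rigid* if:

(R1) the only subsolution $w$ with $v\le w\le v\vee0$ is $v$;

(R2) the only supersolution $w$ with $v\wedge0\le w\le v$ is $v$.

**Theorem 1.** *Suppose that $v_-,v_+\in V$. Then the value function $v^*$ exists and is a rigid solution of the Bellman equation. Moreover:*

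*(i) It is the least rigid solution in $V$ if $\mathrm L=\liminf$, and the greatest if $\mathrm L=\limsup$.*

*(ii) Suppose that the hypothesis holds for both choices of $\mathrm L$ and that both give the same $v^*$. Then a solution $v\in V$ equals $v^*$ if and only if it satisfies (R1) and (R2).*

*Proof.* See Appendix A. □

The proviso in (ii) is exact: if the two value functions differ, there are at least two rigid solutions. Each half of rigidity gives one inequality, with no assumption on $v_\pm$.

**Proposition 1.** *Let $v\in V$ be a solution. Then (R1) implies $v\ge v_+$ for $\mathrm L=\liminf$, and (R2) implies $v\le v_-$ for $\mathrm L=\limsup$.*

*Proof.* See Appendix A.1. □

## 3 Deterministic and Stochastic Problems

### 3.1 Deterministic Problems with Recursive Utility

Partition $X$ into $X_1$ and $X_2$. At $x\in X_1$ the maximizer chooses the next state $y$ from a nonempty set $\Gamma(x)\subset X$. At $x\in X_2$ the minimizer does. Let $H=W(x,y,w(y))$, where each $W(x,y,\cdot)$ is a continuous nondecreasing map of $[-\infty,\infty]$ into itself. Along a feasible path, put

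$$W_t=W(x_t,x_{t+1},\cdot),\qquad W^T=W_0\circ\cdots\circ W_{T-1},\qquad S_T=W^T(0),$$

where $W^0$ is the identity.

**Proposition 2.** *In this model $V=F$, and $J_-=J_+=\mathrm L\,S_T$ along the path generated by $x,\sigma,\tau$.*

*Proof.* See Appendix B.1. □

Theorem 1 therefore holds with no further assumption.

**Corollary 1.** *In this model, the value function for the objective $\mathrm L\,S_T$ is the least rigid solution if $\mathrm L=\liminf$ and the greatest if $\mathrm L=\limsup$. If $S_T$ converges in $[-\infty,\infty]$ on every feasible path, a solution is the value function if and only if it is rigid.*

The model of Kamihigashi and Le Van (2015) is the case $X_2=\emptyset$ and $W(x,y,r)=u(x,y)+\beta r$, with $-\infty+\infty=-\infty$ and $0\cdot(\pm\infty)=0$. Their requirement that $v$ and $v^*$ avoid $+\infty$ is not needed.

Without convergence, rigidity still has an exact meaning. Call a $[-\infty,\infty]$-valued function $U$ on feasible paths a *recursive criterion* if

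$$U(x_0,x_1,\dots)=W_0(U(x_1,x_2,\dots)),\qquad \liminf S_T\le U\le\limsup S_T.$$

**Proposition 3.** *In this model, let $X_2=\emptyset$. A function $v\in F$ is a rigid solution if and only if there is a recursive criterion $U$ such that, for every $x$, $v(x)$ is the supremum of $U$ over the feasible paths from $x$.*

*Proof.* See Appendix B.2. □

### 3.2 Stochastic Games with Unbounded Returns

Let $\beta>0$ and $u:X\times X\to[-\infty,\infty)$. Let each $q(\cdot\mid x,a,b)$ be a probability on $X$ with countable support, and put

$$H(x,a,b,w)=\sum_y q(y\mid x,a,b)\,[u(x,y)+\beta w(y)].\tag{3}$$

The sum runs over the support. We set $\infty-\infty=-\infty$, both within a term and between the positive and negative parts of a sum.

Given $x,\sigma,\tau$, call a history *possible* if it has positive probability, and a path possible if all its initial segments are. Let $S_T=\sum_{t<T}\beta^tu(x_t,x_{t+1})$.

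**Assumption 1.** For all $x,\sigma,\tau$, the expectation $U=E[\mathrm L\,S_T]$ is well defined, that is, the positive or the negative part of $\mathrm L\,S_T$ is integrable. For each $\epsilon>0$ there is a nonnegative supermartingale $M$ with $M_0\le\epsilon$ such that, on every possible path,

$$\mathrm L\,(S_T-M_T)<\infty\ \text{ if }U<\infty,\qquad \mathrm L\,(S_T+M_T)>-\infty\ \text{ if }U>-\infty.$$

Section 6.2 shows that some assumption of this kind is unavoidable.

**Proposition 4.** *Under Assumption 1, $J_-=J_+=U$. Assumption 1 holds if each triple $x,\sigma,\tau$ satisfies one of the following:*

*(i) there is only one possible path;*

*(ii) $U$ is well defined and $\mathrm L\,S_T$ is finite on every possible path;*

*(iii) $E\sup_T|S_T|<\infty$;*

*(iv) the expected discounted sum of $u\vee0$, or that of $u\wedge0$, is finite.*

*Proof.* See Appendix B.3. □

**Proposition 5.** *In the model (3), $v\in V$ in each of the following cases:*

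*(i) $v$ is real-valued, and the supremum and infimum in (1) can be interchanged for all $x$ and all $w\in I(v)$;*

*(ii) there is one player, distinct actions at each state have disjoint supports, and $u(x,\cdot)\vee0$ and $v\vee0$ are summable under every $q(\cdot\mid x,a)$.*

*Proof.* See Appendix B.4. □

The interchange in (i) is trivial if only one player has a choice at each state. It follows from the minimax theorem if actions are lotteries over finite sets, $q$ is bilinear in them, and $|u(x,\cdot)|+|v|$ is always summable. Case (ii) allows the value $-\infty$. Its support condition holds when the chosen capital stock is part of the next state.

Thus, under Assumption 1, Theorem 1 characterizes the value for the payoff $E[\mathrm L\,S_T]$ whenever the lower and upper values fall under Proposition 5.

### 3.3 Borel Decision Processes

Here there is one player and shocks may have any distribution. The state and action spaces are Borel spaces. The feasibility correspondence has nonempty values and a Borel graph. The return $u(x,a)\in[-\infty,\infty)$ and the kernel $q$ are Borel, and $\beta\in(0,1]$. Policies $\pi$ are universally measurable. We assume the *general convergence condition*

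$$\sup_\pi E_x^\pi\sum_{t=0}^\infty\beta^t\,(u(x_t,a_t)\vee0)<\infty\quad\text{for all }x.\tag{4}$$

In this subsection $v^*(x)=\sup_\pi E_x^\pi\sum_t\beta^tu(x_t,a_t)$. A function $w$ is *upper semianalytic* if $\{w>c\}$ is analytic for every real $c$. For such $w$, let

$$(Bw)(x)=\sup_a\Big\{u(x,a)+\beta\int w(y)\,q(dy\mid x,a)\Big\},$$

again with $\infty-\infty=-\infty$.

**Theorem 2.** *Assume (4), and let $v:X\to[-\infty,\infty)$ be an upper semianalytic solution. Then $v=v^*$ if and only if (R1) and (R2) hold with $w$ ranging over upper semianalytic functions.*

*Proof.* See Appendix C. □

## 4 Equivalent and Sufficient Conditions

We return to the setting of Section 2 and fix a solution $v$. Define the *truncated operator*

$$B_vw=\operatorname{median}\{0,v,Bw\}.$$

It is monotone, maps $F$ into $I(v)$, and fixes $v$.

**Corollary 2.** *The solution $v$ is rigid if and only if it is the only fixed point of $B_v$.*

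*Proof.* By Tarski's (1955) theorem, $B_v$ has a greatest fixed point $z\ge v$, and $z$ dominates every $w$ with $w\le B_vw$. Every $w$ considered in (R1) satisfies $w\le B_vw$, so $z=v$ implies (R1). Conversely, $Bz\ge v$ gives $z=Bz\wedge(v\vee0)\le Bz$, so (R1) implies $z=v$. Likewise (R2) holds exactly when the least fixed point is $v$. □

**Corollary 3.** *If $B_v^n(v\wedge0)$ and $B_v^n(v\vee0)$ converge pointwise to $v$, then $v$ is rigid. Conversely, if $v$ is rigid and $B$ preserves limits of monotone sequences in $I(v)$, then $B_v^nw\to v$ for every $w\in F$.*

*Proof.* The first sequence increases, the second decreases, and every orbit starting in $I(v)$ lies between them. This gives the first claim by Corollary 2. Under the continuity hypothesis both limits are fixed points of $B_v$, so both equal $v$ if $v$ is rigid. □

In the model (3), the continuity hypothesis holds by dominated convergence if the action sets are finite and $|u(x,\cdot)|+|v|$ is always summable. Under the hypotheses of Theorem 1(ii), two monotone iterations then determine whether $v=v^*$.

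Finally, rigidity contains the rules of Blackwell and Strauch.

**Corollary 4.** *If $B0\ge0$, any rigid solution is the least nonnegative solution. If $B0\le0$, any rigid solution is the greatest nonpositive solution.*

*Proof.* If $B0\ge0$, then $v\vee0$ is a subsolution, so $v\ge0$ by (R1). For any solution $z\ge0$, the function $z\wedge v$ is a supersolution, so $v\le z$ by (R2). The other case is symmetric. □

## 5 An Example with Discounting

Let $\beta,\kappa\in(0,1)$ and $X=\mathbb R\times\{0,1\}$, with additive returns. At $(x,0)$ a subsidized loan is offered to the maximizer if $x\ge0$, and to the minimizer if $x<0$. That player has two options:

- wait, which yields $0$ and leads to $(x/\beta,0)$;
- borrow, which yields $x$ and leads to $(x/\beta,1)$.

At $(x,1)$ the return is $-\kappa x$ and the next state is $(0,0)$. Every path has at most two nonzero returns, so the last statement of Corollary 1 applies.

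For each $\alpha\ge1-\kappa$, a solution is given by

$$v_\alpha(x,0)=\alpha x,\qquad v_\alpha(x,1)=-\kappa x.$$

If $\alpha>1-\kappa$, then $I(v_\alpha)$ contains $v_{1-\kappa}$, so $v_\alpha$ is not rigid by Corollary 2.

Now let $v=v_{1-\kappa}$ and $w=B_vw$. Then $w(0,0)=0$, and hence $w(x,1)=-\kappa x$. The option to borrow gives $(Bw)(x,0)\ge(1-\kappa)x$ for $x\ge0$, and the reverse inequality for $x<0$. So $w=v$, and $v^*=v_{1-\kappa}$.

Several familiar selection rules fail here.

- No two of the $v_\alpha$ are comparable, so $v^*$ is neither the least nor the greatest real-valued solution.
- Value iteration from zero reaches the wrong solution, since $B0=v_1$.
- The solution $v_1$ dominates the value of the game with returns $u\wedge0$, yet $v_1(x,0)<v^*(x,0)$ for $x<0$.
- Waiting forever from $(x,0)$ with $x<0$ has return $0$, while the discounted value of $v^*$ stays at $(1-\kappa)x<0$. So $v^*$ violates the first condition of Kamihigashi and Le Van.

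## 6 Examples without Discounting

### 6.1 Oscillating Sums

This example is from Kamihigashi and Le Van (2015, Section 5.1). The state alternates between $1$ and $-1$, and the return equals the state. The real solutions are $v_\alpha(1)=\alpha$, $v_\alpha(-1)=\alpha-1$.

If $\alpha>1$, then $v_1\in I(v_\alpha)$. If $\alpha<0$, then $v_0\in I(v_\alpha)$. So these solutions are not rigid.

Let $\alpha\in[0,1]$. Any $w$ in (R1) has $w(1)=\alpha$, and hence $w(-1)\le\alpha-1$. Any $w$ in (R2) has $w(-1)=\alpha-1$, and hence $w(1)\ge\alpha$. So $v_\alpha$ is rigid. The endpoints are the liminf and limsup values, and $v_{1/2}$ is the value under Cesàro summation, in line with Proposition 3.

### 6.2 Assumption 1 Cannot Be Dropped

Let $X=\mathbb Z_+\cup\{e\}$, with no choices. State $e$ is absorbing and has return $0$. From $n$, the state moves to $e$ or to $n+1$ with equal probabilities, and

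$$u(n,e)=2^n,\qquad u(n,n+1)=-2^n.$$

Starting from $n$, the sums $S_T$ converge almost surely to $2^n$. Each one-period return has mean zero, so $B$ is the same as for $u\equiv0$, where the total return is $0$. Hence no condition on $B$ and $v$ alone identifies the value for the payoff $E[\mathrm L\,S_T]$ in all stochastic problems.

## Appendix A Proof of Theorem 1

We use a symmetry. In the *dual problem* the players exchange roles, $\mathrm L$ is replaced by $\mathrm L^\star$, and the aggregator is $-H(x,a,b,-w)$. Negation exchanges lower and upper plans, so the dual lower and upper values are $-v_+$ and $-v_-$.

Let $v\in V$ and $w\in I(v)$. By (V2) and monotonicity, $\inf_b\sup_aH(x,a,b,w)=(Bw)(x)$. So the dual Bellman operator sends $-w$ to $-Bw$. It follows that $-v$ belongs to the dual class $V$, and that negation exchanges (R1) and (R2).

### A.1 Sufficiency

Consider the following property of a function $v\in F$:

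(P) If $v\wedge0\le w\le v$, and $Bw\le w$ on the set $\{w<v\}$, then $v\le Bw$.

A solution satisfying (R2) has property (P). Indeed, any such $w$ has $Bw\le Bv=v$. So it is a supersolution everywhere, and it equals $v$.

**Lemma A.1.** *Let $\mathrm L=\limsup$, and let $v\in V$ have property (P). For every $x$ and every real $c<v(x)$, there are a strategy $\sigma$ and a function $p$ such that $p(x)=c$, $p(h)\le v(x_h)$ for all $h$, and $p$ is a lower plan for $x,\sigma,\tau$ for every $\tau$. In particular, $v\le v_-$.*

*Proof.* For $c\in\mathbb R$, a *round from $(x,c)$* consists of:

- a nonempty set $R$ of histories starting at $x$, closed under initial segments, such that every infinite sequence eventually leaves $R$;
- actions $a(h)\in A_1(x_h)$ for $h\in R$;
- labels $r\in[-\infty,\infty)$ on the members of $R$ and their one-step extensions, with $r(x)=c$.

For all $h\in R$, $b\in A_2(x_h)$ and $y\in X$, we require

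$$r(h)\le H(x_h,a(h),b,r(h\,\cdot)),\qquad r(hy)\le v(y),\tag{5}$$

$$hy\notin R\ \Longrightarrow\ r(hy)=-\infty\ \text{ or }\ r(hy)<v(y)\wedge0.\tag{6}$$

Let $\rho(x)$ be the supremum of the $c$ for which a round from $(x,c)$ exists, with $\sup\emptyset=-\infty$. The initial label can always be lowered, so a round exists for every real $c<\rho(x)$. Put

$$w=(v\wedge0)\vee(v\wedge\rho),$$

so that $v\wedge0\le w\le v$.

We claim that $Bw\le\rho$. Let $c<(Bw)(x)$ be real, and take $a$ and $w'$ from (V1). Put $a(x)=a$, $r(x)=c$ and $r(xy)=w'(y)$. If $w'(y)=-\infty$ or $w'(y)<v(y)\wedge0$, leave $xy$ outside $R$. Otherwise $w'(y)$ is real and less than $\rho(y)$, and we attach at $xy$ a round from $(y,w'(y))$. The result is a round from $(x,c)$, which proves the claim.

If $w(y)<v(y)$, then $\rho(y)<v(y)$, so $w(y)\ge\rho(y)\ge(Bw)(y)$. Property (P) now gives

$$v\le Bw\le\rho.\tag{7}$$

Given $c<v(x)$, begin with a round from $(x,c)$. Suppose that a history $hy$ leaves the current round. If its label is real, (6) and (7) allow us to begin a new round from $(y,r(hy))$. If its label is $-\infty$, give all its extensions that label and choose actions arbitrarily.

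Let $\sigma$ and $p$ be the resulting actions and labels. By (5), inequality (2) holds for every $\tau$, and $p(h)\le v(x_h)$. Every sequence either reaches the label $-\infty$ or leaves infinitely many rounds. By (6), $p_T\le0$ infinitely often. □

Lemma A.1 gives the second statement of Proposition 1. The first is its dual.

### A.2 Necessity

**Lemma A.2.** *For either choice of $\mathrm L$, suppose that $v=v_-\in V$. If $v\le w\le v\vee0$, and $w\le Bw$ on the set $\{w>v\}$, then $Bw\le v$.*

*Proof.* Fix $x$ and a real $c<(Bw)(x)$. We define a strategy $\sigma$ and labels $r$ recursively. Some histories are declared *active*, and each active $h$ has a real label $r(h)<(Bw)(x_h)$. The history $x$ is active with label $c$.

At an active $h$, apply (V1) to $w$, $x_h$ and $r(h)$ to obtain $a$ and $w'$. Put $\sigma(h)=a$ and $r(hy)=w'(y)$. For each $y$ there are three cases.

1. $w'(y)=-\infty$. From $hy$ on, $\sigma$ is arbitrary.
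2. $-\infty<w'(y)<w(y)=v(y)$. From $hy$ on, $\sigma$ follows a strategy $\sigma'$ with $\inf_{\tau'}J_-(y,\sigma',\tau')>w'(y)$.
3. $-\infty<w'(y)<w(y)$ and $w(y)>v(y)$. Then $w(y)\le0$ and $w(y)\le(Bw)(y)$. We declare $hy$ active. Its label is negative.

Fix $\tau$, and put $p=r$ on active histories. In case 1, put $p=-\infty$ from $hy$ on. In case 2, let $p$ from $hy$ on be a lower plan for the continuation strategies, with initial value above $r(hy)$.

At an active $h$ we have $p(h\,\cdot)\ge r(h\,\cdot)$, so (2) holds there. It holds elsewhere by construction. A sequence that always stays active has $p_T<0$ for all $T\ge1$. Any other sequence inherits the terminal requirement from case 1 or case 2. So $p$ is a lower plan, and $J_-(x,\sigma,\tau)\ge c$. Since $\tau$ was arbitrary, $v(x)\ge c$. □

The dual of Lemma A.2 says that $v_+$ has property (P) whenever $v_+\in V$.

We can now finish the proof. Let $\mathrm L=\limsup$. Lemma A.1 applied to $v_+$ gives $v_+\le v_-$, so $v^*$ exists. Taking $w=v^*$ in Lemma A.2 and in (P) gives $Bv^*=v^*$.

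If $w$ is as in (R1) for $v^*$, then $w\le Bw\le v^*$ by Lemma A.2. If $w$ is as in (R2), then $v^*\le Bw\le w$ by (P). Hence $v^*$ is rigid. By Proposition 1 it dominates every rigid solution in $V$.

The case $\mathrm L=\liminf$ is dual. This proves (i), and (ii) follows from (i). □

## Appendix B Proofs of Propositions

### B.1 Proof of Proposition 2

Let $w\in F$ and $x\in X_1$. The case $x\in X_2$ is symmetric.

If $c<(Bw)(x)$, choose $y\in\Gamma(x)$ with $W(x,y,w(y))>c$. By continuity, $W(x,y,r)\ge c$ for some $r$ with $r<w(y)$ or $r=-\infty$. Put $w'(y)=r$ and $w'=-\infty$ elsewhere. This gives (V1).

If $c>(Bw)(x)$, then $W(x,y,w(y))<c$ for each $y\in\Gamma(x)$. Raise each $w(y)$ separately in the same way, and put $w'=\infty$ off $\Gamma(x)$. This gives (V2).

Next fix $x,\sigma,\tau$ and a real $c<\mathrm L\,S_T$. The set $N=\{T:S_T\ge c\}$ is infinite, and it is cofinite if $\mathrm L=\liminf$. Along the generated path, put

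$$p_t=\inf\{(W_t\circ\cdots\circ W_{T-1})(0):T\in N,\ T\ge t\},$$

where the term for $T=t$ is $0$. Put $p=-\infty$ off the path.

The map $W_t$ commutes with infima of nonempty sets, so $p_t\le W_t(p_{t+1})$. Also $p_t\le0$ for $t\in N$, and $p_0\ge c$. Hence $J_-\ge\mathrm L\,S_T$. Symmetrically $J_+\le\mathrm L\,S_T$, and Lemma 2.1 gives equality. □

### B.2 Proof of Proposition 3

Let $v$ be a rigid solution. Along any feasible path, $W^T(v(x_T))$ decreases to a limit $Z\le v(x_0)$. Define

$$U=\operatorname{median}\{\liminf S_T,\ Z,\ \limsup S_T\}.$$

A continuous nondecreasing map commutes with $\liminf$, $\limsup$ and medians, so $U$ is a recursive criterion. Propositions 1 and 2 give $\liminf S_T\le v(x_0)$. Hence $U\le v(x_0)$.

For real $c<v(x_0)$, Lemma A.1 gives a feasible path with $c\le W^T(p_T)$ and $p_T\le v(x_T)$ for all $T$, and with $p_T\le0$ infinitely often. On this path $Z\ge c$ and $\limsup S_T\ge c$, so $U\ge c$. Thus $v=\sup U$.

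Conversely, let $v=\sup U$ for a recursive criterion $U$. Since $W(x,y,\cdot)$ commutes with suprema of nonempty sets, $v$ is a solution.

To check (R2), let $w$ be a supersolution with $v\wedge0\le w\le v$. On any feasible path, $W^T(w(x_T))\le w(x_0)$ for all $T$. If $w(x_T)=v(x_T)$ for some $T$, then $U\le W^T(v(x_T))\le w(x_0)$. Otherwise $w(x_T)\ge0$ for all $T$, so $U\le\limsup S_T\le w(x_0)$. Hence $v\le w$.

To check (R1), let $w$ be a subsolution with $v\le w\le v\vee0$, and let $r_0<w(x_0)$ be real. Repeated use of (V1) gives a feasible path and numbers $r_T$ with $r_0\le W^T(r_T)$, where $r_T<w(x_T)$ or $r_T=-\infty$. Once $-\infty$ occurs, we keep that value and continue arbitrarily.

If $r_T=-\infty$ or $r_T<v(x_T)$ for some $T$, continue from $x_T$ along a path with $U\ge r_T$. This gives $v(x_0)\ge r_0$. Otherwise $v(x_T)\le r_T<w(x_T)$ for all $T$, which forces $r_T<0$. Then $S_T\ge r_0$ for all $T$, and again $v(x_0)\ge r_0$. Hence $w\le v$. □

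### B.3 Proof of Proposition 4

Fix $x,\sigma,\tau$ and put $f=\mathrm L\,S_T$. The possible paths form a closed subset of a countable product of countable discrete spaces, so their law is outer regular.

*Upper plans.* Suppose that $U<\infty$, and let $c>U$ be real. Choose $K>0$ such that $g=f\vee(-K)$ has $Eg<c$. Write $g+K=\sum_ic_i1_{D_i}$ with $c_i>0$ and Borel sets $D_i$. Enlarge each $D_i$ to an open set $O_i$ so that $g'=-K+\sum_ic_i1_{O_i}$ still has $Eg'<c$.

For possible $h$, put $G(h)=E[g'\mid h]$. This is a real-valued martingale bounded below by $-K$. Along a path in $O_i$, the conditional probability of $O_i$ is eventually $1$. Therefore

$$\liminf G_T\ge g'\ge g\quad\text{on every possible path.}\tag{8}$$

Choose $\epsilon>0$ with $Eg'+2\epsilon\le c$, and take $M$ from Assumption 1. Then $Z=G+M+\epsilon$ is a supermartingale bounded below, and $Z_0\le c$.

On a possible path with $f<\infty$, (8) gives $\mathrm L\,(S_T-Z_T)\le f-g-\epsilon\le-\epsilon$. On one with $f=\infty$, we have $G_T\to\infty$ and $\mathrm L\,(S_T-M_T)<\infty$, so $\mathrm L\,(S_T-Z_T)=-\infty$. Thus $Z_T>S_T$ infinitely often if $\mathrm L=\liminf$, and for all large $T$ if $\mathrm L=\limsup$.

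Put $p_T=\beta^{-T}(Z_T-S_T)$ on possible histories and $p=\infty$ elsewhere. Let $h$ be a history at date $T$ with $p(h)<\infty$. For every possible $hy$,

$$u(x_h,y)+\beta p(hy)\le\beta^{-T}\,[Z(hy)-S(h)],\tag{9}$$

with equality when $u(x_h,y)$ is finite. Taking expectations gives the reverse of (2). So $p$ is an upper plan with $p(x)\le c$. Hence $J_+\le U$, which is trivial if $U=\infty$.

*Lower plans.* Suppose that $U>-\infty$, and let $c<U$ be real. Then $S$ is finite on possible histories. Apply the construction of $Z$ to $-S$, $\mathrm L^\star$ and $-c$, and change signs. This gives a submartingale $Z$, bounded above, with $Z_0\ge c$ and $\mathrm L\,(S_T-Z_T)>0$ on every possible path.

Put $p_T=\beta^{-T}(Z_T-S_T)$ on possible histories and $p=-\infty$ elsewhere. Now (9) is an equality at possible histories, so $p$ is a lower plan. Hence $J_-\ge U$, and Lemma 2.1 gives $J_-=J_+=U$.

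*The sufficient conditions.* In cases (i) and (ii), take $M=0$. In cases (iii) and (iv), $U$ is well defined. Moreover, $Y=\sup_TS_T$ is integrable if $U<\infty$, and $\inf_TS_T$ is integrable if $U>-\infty$.

If $U<\infty$, the martingale $M(h)=E[(Y-K)\vee0\mid h]$ satisfies $S(h)-M(h)\le K$ at every possible $h$, and $M_0\le\epsilon/2$ for large $K$. If $U>-\infty$, do the same for $-S$. When both apply, add the two martingales. □

### B.4 Proof of Proposition 5

If $w$ is real-valued on the support of $q(\cdot\mid x,a,b)$, adding a constant $\delta$ to $w$ adds $\beta\delta$ to $H(x,a,b,w)$.

In case (i), choose an action whose guarantee is strictly better than $c$. For the minimizer this uses the interchange. Then take $w'=w-\delta$ in (V1) and $w'=w+\delta$ in (V2), with $\delta>0$ small.

In case (ii), every $w\in I(v)$ is less than $\infty$ on each support. If $H(x,a,w)>c$, then $w$ is real on the support of $a$. So (V1) holds with $w'=w-\delta$ there and $w'=-\infty$ elsewhere.

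If $(Bw)(x)<c$, monotone convergence gives, for each $a$, numbers $K_a,\delta_a>0$ with

$$H\big(x,a,(w\vee(-K_a))+\delta_a\big)\le c.$$

Let $w'$ equal $(w\vee(-K_a))+\delta_a$ on the support of $a$, and $\infty$ off all supports. The supports are disjoint, so $w'$ is well defined, and (V2) holds. □

## Appendix C Proof of Theorem 2

We use two known results, restated for maximization. Discounting reduces to $\beta=1$ by adding an absorbing state.

(F1) Upper semianalytic functions are closed under $\vee$, $\wedge$, pointwise limits of sequences, and $B$. For upper semianalytic $w$, there is a sequence of universally measurable selections of feasible actions along which $u+\beta\int w\,dq$ converges pointwise to $Bw$ (Bertsekas and Shreve, 1978, Lemma 7.30 and Propositions 7.47, 7.48, 7.50).

(F2) Let $v^\circ$ be the value function for the return $u\wedge0$. Under (4), $v^*$ and $v^\circ$ are upper semianalytic and solve their respective Bellman equations, and $B^nv^\circ\to v^*$ pointwise (Yu, 2015, Theorems 2.1 and 3.1).

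In particular $v^\circ\le Bv^\circ$. Clearly $v^\circ\le v^*\wedge0$, and $v^*<\infty$ by (4).

**Lemma C.1.** *Let $w:X\to[-\infty,\infty)$ be upper semianalytic. Let $z$ be the limit of the nondecreasing sequence*

$$z_0=w\wedge0,\qquad z_{n+1}=z_0\vee(w\wedge Bz_n).$$

*Then $z=z_0\vee(w\wedge Bz)$. If $w\le Bz$, then $w\le v^*$.*

*Proof.* All the $z_n$, and $z$, have the same negative part as $w$. Monotone convergence of the positive parts gives $Bz_n\uparrow Bz$, which proves the first claim.

Suppose that $w\le Bz$. Fix $x_0$ with $w(x_0)>-\infty$, and positive numbers $\delta_t$ with finite sum $\epsilon$. We define a policy together with targets $r_t\le w(x_t)$, starting from $r_0=w(x_0)$.

If $r_t$ is real, let $n_t$ be the least $n$ with $(Bz_n)(x_t)>r_t-\delta_t$. Take $a_t$ from the first selection in (F1) that satisfies

$$u(x_t,a_t)+\beta\int z_{n_t}(y)\,q(dy\mid x_t,a_t)>r_t-\delta_t,\tag{10}$$

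and put $r_{t+1}=z_{n_t}(x_{t+1})$. If $r_t=-\infty$, use a fixed selection and put $r_{t+1}=-\infty$. This policy is universally measurable.

If $r_{t+1}>0$, then $n_t\ge1$ and $r_{t+1}\le(Bz_{n_t-1})(x_{t+1})$. Therefore

$$r_{t+1}>0\ \Longrightarrow\ n_{t+1}<n_t.\tag{11}$$

So $r_t\le0$ infinitely often on every path.

Write $u_t=u(x_t,a_t)$, and let $E_t$ denote expectation under the policy given the history at date $t$. At every history,

$$\beta^tr_t\le E_t\sum_{s\ge t}\,[\beta^s(u_s\vee0)+\delta_s].\tag{12}$$

This is trivial if $r_t\le0$. Otherwise it follows from (10) and (11) by induction on the value of $n_t$, simultaneously for all dates and histories.

Put $Y=\sum_t\beta^t(u_t\vee0)$, which is integrable by (4), and

$$Z_t=\sum_{s<t}(\beta^su_s+\delta_s)+\beta^tr_t.$$

By (10) and (12), $E_tY+\epsilon-Z_t$ is a nonnegative supermartingale with finite initial value. Also $E_tY\to Y$ almost surely. Hence $Z_t$ converges almost surely, and Fatou's lemma gives $EZ_\infty\ge Z_0=w(x_0)$.

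Since $r_t\le0$ infinitely often, $Z_\infty\le\sum_t\beta^tu_t+\epsilon$ almost surely. Thus $w(x_0)\le v^*(x_0)+\epsilon$, and $\epsilon$ is arbitrary. □

*Sufficiency.* Let $v$ satisfy (R1) and (R2). The function $v\vee v^\circ$ is a subsolution between $v$ and $v\vee0$. So $v\ge v^\circ$ by (R1), and $v=B^nv\ge B^nv^\circ\to v^*$.

Next apply Lemma C.1 with $w=v$. Since $Bz\le v$, we have $z=z_0\vee Bz\ge Bz$. So $z=v$ by (R2). Hence $v=Bz$, and the lemma gives $v\le v^*$.

*Necessity.* A supersolution $w\ge v^*\wedge0$ dominates $v^\circ$. So $w\ge B^nw\ge B^nv^\circ\to v^*$, which gives (R2).

Let $w$ be a subsolution with $v^*\le w\le v^*\vee0$, and define $z_n$ as in Lemma C.1. Since $z_0\ge v^\circ$ and $B^nv^\circ\le v^*\le w$, induction gives $z_n\ge B^nv^\circ$. Hence

$$z\ge v^*\vee(w\wedge0)=w.$$

Then $w\le Bw\le Bz$, and the lemma gives $w\le v^*$. This is (R1). □

## References

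Bertsekas, D.P., Shreve, S.E., 1978, Stochastic Optimal Control: The Discrete Time Case, Academic Press, New York.

Blackwell, D., 1967, Positive dynamic programming, Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability 1, 415–418.

Brihaye, T., Geeraerts, G., Haddad, A., Monmege, B., 2017, Pseudopolynomial iterative algorithm to solve total-payoff games and min-cost reachability games, Acta Informatica 54, 85–125.

Everett, H., 1957, Recursive games, Contributions to the Theory of Games III, Princeton University Press, 47–78.

Kamihigashi, T., Le Van, C., 2015, Necessary and sufficient conditions for a solution of the Bellman equation to be the value function: a general principle, CES Working Paper 2015.07.

Karelović, B., Zielonka, W., 2015, Nearest fixed points and concurrent priority games, Fundamentals of Computation Theory (FCT 2015), Springer.

Maitra, A., Sudderth, W., 1992, An operator solution of stochastic games, Israel Journal of Mathematics 78, 33–49.

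Maitra, A., Sudderth, W., 1993, Borel stochastic games with lim sup payoff, Annals of Probability 21, 861–885.

Martin, D.A., 1998, The determinacy of Blackwell games, Journal of Symbolic Logic 63, 1565–1581.

Peng, C., Stachurski, J., Yang, J., 2026, Dynamic programming without contractivity, arXiv:2606.12777.

Shafer, G., Vovk, V., 2019, Game-Theoretic Foundations for Probability and Finance, Wiley, Hoboken.

Stokey, N., Lucas, R.E., Jr., 1989, Recursive Methods in Economic Dynamics, Harvard University Press, Cambridge, MA.

Strauch, R.E., 1966, Negative dynamic programming, Annals of Mathematical Statistics 37, 871–890.

Tarski, A., 1955, A lattice-theoretical fixpoint theorem and its applications, Pacific Journal of Mathematics 5, 285–309.

van der Wal, J., 1981, Stochastic Dynamic Programming, Mathematisch Centrum, Amsterdam.

Ville, J., 1939, Étude critique de la notion de collectif, Gauthier-Villars, Paris.

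Wiszniewska-Matyszkiel, A., Singh, R., 2021, Necessity of the terminal condition in the infinite horizon dynamic optimization problems with unbounded payoff, Automatica 123, 109332.

Yu, H., 2015, On convergence of value iteration for a class of total cost Markov decision processes, SIAM Journal on Control and Optimization 53, 1982–2016. Results are numbered as in arXiv:1411.1459.
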